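# Forward MGD: Maximum Entropy Generation in Polynomial Time, up to the Entropy Power Deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy models generate diverse samples from little data, but sampling them can be intractable. We determine how closely an efficient algorithm can approach them when nothing is assumed about the energy landscape. Let $p$ be any distribution on $\mathbb R^d$ with a finite fourth moment. Let $p_*$ be the maximum entropy distribution that matches, to a tolerance $\epsilon$, the second moment and arbitrary bounded moments of $p$ after Gaussian noise of variance $s$ is added. We show that Moment Guided Diffusion (MGD), run from the data towards the noise, learns in polynomial time a distribution $q$ with these moments and
$$D_{\rm KL}(q\|p_*)\le \frac d2\log\frac{N(p_*)-N(p)}{s}+\epsilon ,$$
where $N$ is the entropy power. No mixing, convexity, smoothness or correct specification is required. For whitened data the bound is at most the negentropy of $p$ divided by $s$, plus $2\epsilon$, in every dimension. The bound is optimal, including its leading constant, at every noise level and negentropy rate. Improving it requires exponentially many samples or evaluations of the moment function or, when that function is public, forging digital signatures. The same run certifies a lower bound on the negentropy of the data.

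## 1 Introduction

A generative model estimated from a small dataset should reproduce chosen statistics of the data without copying the data. Jaynes' principle [1] makes this precise: among all distributions with the prescribed moments $\mathbb E[\phi(X)]$, take the one of largest entropy. With wavelet scattering moments, it underlies accurate models of physical fields [2, 3]. The difficulty is computational. The maximizer $p_*$ is a Gibbs distribution with a non-convex energy, and Markov chains may need exponential time to cross its barriers.

Lempereur, Cuvelle-Magar, Coeurdoux, Mallat and Vanden-Eijnden [4] proposed Moment Guided Diffusion (MGD) to avoid this slowdown. It moves Gaussian noise along a prescribed path of moments while injecting noise of volatility $\sigma$. They conjecture that the output is within $C\sigma^{-2}$ of $p_*$ in relative entropy, and observe that $C$ can be small for multimodal targets. This raises the question of what moment guidance guarantees in polynomial time.

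Accurate sampling of $p_*$ cannot be the general answer. Computing a maximum entropy model from its moments is as hard as approximate counting [5, 6], and Risteski and Vuong [7] show that sampling Ising models remains hard when training samples are given. On the other hand, matching the moments alone is trivial, since one can return a training sample. The question is therefore how much entropy can be produced efficiently while the moments are held fixed.

We answer it for the moments of $X+\sqrt s\,Z$, where $X\sim p$ is the data and $Z$ is standard Gaussian. Up to scaling, these are the moments at an arbitrary interior time of the MGD path. We run MGD from the data towards the noise, and call the result *forward MGD*. In polynomial time it produces a distribution $q$ with the prescribed moments, up to a tolerance $\epsilon$, and
$$D_{\rm KL}(q\|p_*)\le H(p_*)-H(q)\le \frac d2\log\frac{N(p_*)-N(p)}{s}+\epsilon . \tag{1}$$
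Here $H$ is the differential entropy and $N=e^{2H/d}/(2\pi e)$ is the entropy power. The entropy power inequality gives $N(p_*)\ge N(p)+s$, and the right side of (1) measures the deficit in this inequality. Barrier heights and the number of modes play no role in the running time.

Suppose for example that whitened data have negentropy $\kappa$. A noised training set has entropy about $\frac d2\log(1+1/s)$ below that of the Gaussian with the same variance. Forward MGD reduces this gap to at most $\kappa/s+2\epsilon$, at a cost that does not depend on $\kappa$.

We also prove that (1) is the exact worst-case limit of efficient generation. For every $s$ and every negentropy rate there are instances on which no efficient learner improves it by a constant factor. Starting from the data is necessary as well: an algorithm that sees only the moment path may need exponential time just to match the moments.

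Forward MGD takes from [4] its drift, its predictor–corrector scheme and its entropy balance. That paper also remarks that the dynamics with fixed moments can be started from the data. Our main new step is to apply the entropy balance twice, with and without conditioning on the starting point, and to compare the two through Stam's inequality.

Several earlier results are related, and Table 1 compares them. Li and Risteski [8] introduced approximate maximum entropy principles, for pairwise moments on the hypercube. Trevisan, Tulsiani and Vadhan [9] match arbitrary bounded tests on the hypercube with no loss of min-entropy, but their sampler is exponential in the entropy deficiency. Koehler, Lee and Vuong [10] show that chains started from data sample accurately when there are few slow modes and the dynamics is well estimated. Yao and Paulin [11] impose the mean and covariance on a particle system for training-free generation. The idea that a slowly mixing chain quickly becomes locally stationary, and that this can be enough, comes from Balasubramanian et al. [12] and Liu et al. [13]. Our lower bound uses signatures as in [7], and combines them with capacity-achieving codes to obtain the exact constant.

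**Table 1.** Guarantees for generation under moment constraints.

| Approach | Setting | Cost | Guarantee |
|---|---|---|---|
| Noised training set | bounded moments, with noise | polynomial | $N(q)\approx s$ |
| Gaussian rounding [8] | pairwise moments, hypercube | polynomial | moments and entropy up to constant factors |
| Boosting and rejection [9] | bounded moments, hypercube | exponential in the deficiency | min-entropy of the data |
| Data-initialized chains [10] | few slow modes, accurate score | polynomial | small total variation |
| MGD from noise [4] | general moments | $O(\sigma^2)$ steps | $C\sigma^{-2}$, conjectured in [4] |
| Forward MGD | bounded moments, with noise | polynomial | (1), optimal |

Section 2 fixes the problem and recalls the inequalities we use. Section 3 defines forward MGD. Section 4 states the guarantees and the entropy certificate, and Section 5 the lower bounds. Proofs are in the appendices.

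## 2 Background: Maximum Entropy and Entropy Power

### 2.1 Maximum Entropy Models of Noised Data

Let $X\sim p$ in $\mathbb R^d$ and $s>0$. Our only assumption on the data is that
$$\mathbb E|X|^4\le R^4s^2$$
for a known $R\ge1$. The moment function $\phi=(\phi_0,\dots,\phi_r)$ consists of $\phi_0(x)=|x|^2/(2s)$ and of $r\ge1$ measurable functions $\phi_i:\mathbb R^d\to[-1,1]$. The target moments are
$$m=\mathbb E[\phi(X+\sqrt s\,Z)] .$$
The interpolant $\cos(\pi t/2)Z+\sin(\pi t/2)X$ of [4] is a multiple of $X+\sqrt s\,Z$ with $s=\cot^2(\pi t/2)$.

Moments estimated from samples are known only approximately, so we relax the constraints as in [14]. For $0<\epsilon<1$, let $\mathcal C_\epsilon$ be the convex set of densities $q$ such that
$$\mathbb E_q[\phi_0]\le m_0+\epsilon,\qquad |\mathbb E_q[\phi_i]-m_i|\le\epsilon\quad(1\le i\le r).$$
The entropy has a unique maximizer $p_*$ on $\mathcal C_\epsilon$, and
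$$D_{\rm KL}(q\|p_*)\le H(p_*)-H(q)\qquad\text{for all } q\in\mathcal C_\epsilon . \tag{2}$$
These facts are classical [15], and Appendix C recalls the argument.

In all cost estimates, an arithmetic operation, a random draw and an evaluation of one $\phi_i$ each count as one operation. Derivatives of $\phi_i$ are never needed.

### 2.2 Entropy Power and Fisher Information

Let $U$ have a finite second moment. If it has no density we set $H(U)=-\infty$ and $N(U)=0$. If it has a smooth density $f$, its Fisher information is $F(U)=\mathbb E|\nabla\log f(U)|^2$. For $h>0$ and $U_h=U+\sqrt h\,Z$, with $Z$ independent of $U$, we use the following standard facts [16, 17]:
$$N(U)\le \mathbb E|U|^2/d,\qquad N(U_h)\ge N(U)+h, \tag{3}$$
$$H(U_h)-H(U)\ge \tfrac h2F(U_h), \tag{4}$$
$$d/N(U_h)\le F(U_h)\le d/h . \tag{5}$$
The second part of (3) is the entropy power inequality. Inequality (4) follows from de Bruijn's identity $\frac{d}{dh}H(U_h)=\frac12F(U_h)$, because $F(U_h)$ is non-increasing in $h$. The first part of (5) is Stam's inequality.

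We write $H(U|X)$ and $F(U|X)$ for the entropy and Fisher information of the conditional law, averaged over $X$, and set $N(U|X)=e^{2H(U|X)/d}/(2\pi e)$. Inequalities (4) and (5) hold for these conditional quantities, by averaging and Jensen's inequality. The centered Gaussian density of covariance $v\,\mathrm{Id}$ is denoted by $g_v$.

## 3 Forward Moment Guided Diffusion

Section 3.1 explains the dynamics by a formal calculation in continuous time. Section 3.2 defines the discrete algorithm, to which all our theorems apply.

### 3.1 The Forward SDE

Let $\phi^u(x)=\mathbb E[\phi(x+\sqrt u\,Z)]$. For $t\in[0,s]$, consider
$$dX_t=-\sigma^2\,\theta_t^\top\nabla\phi^{s-t}(X_t)\,dt+\sqrt{1+2\sigma^2}\,dW_t,\qquad X_0=X,$$
where $\theta_t$ solves the score matching system [18]
$$G_t\theta_t=\mathbb E[\Delta\phi^{s-t}(X_t)],\qquad G_t=\mathbb E[\nabla\phi^{s-t}(X_t)\cdot\nabla\phi^{s-t}(X_t)^\top].$$
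By Itô's formula $\mathbb E[\phi^{s-t}(X_t)]$ is constant, so $X_s$ has moments $m$. When the span of $1$ and $\phi$ is stable under the Laplacian, this is the MGD SDE of [4] along the path $\mathbb E[\phi(X+\sqrt t\,Z)]$, with squared volatility $\sigma^2+\frac12$.

With $J_t=\theta_t^\top G_t\theta_t$, the entropy balance of [4] becomes
$$\frac{d}{dt}H=\frac12F+\sigma^2(F-J_t),\qquad F\ge J_t . \tag{6}$$
For a fixed drift, $J_t$ is an ordinary expectation. Hence (6) holds with the *same* $J_t$ for the pair $H(X_t),F(X_t)$ and for the pair $H(X_t|X),F(X_t|X)$. The second pair is the one that matters for a generator, which has only finitely many starting points.

The unconditional balance gives $\frac12\int_0^sJ_t\,dt\le H(p_*)-H(p)$. The conditional balance forces $F(X_t|X)\approx J_t$ on average when $\sigma$ is large, because the entropy can only increase by a bounded amount. So the conditional Fisher information has a limited budget. If $N(X_s|X)=\nu$, then (5) and (6) give $N(X_t|X)\le\nu-(s-t)$, and
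$$H(p_*)-H(p)\gtrsim\frac12\int_0^s\frac{d}{\nu-(s-t)}\,dt=\frac d2\log\frac{\nu}{\nu-s}.$$
Solving for $\nu$ gives (1). At no point does a trajectory have to cross a barrier.

### 3.2 Discretization

Rescale so that $s=1$. The algorithm has parameters $\alpha,\zeta,\eta,\sigma,\Lambda,T$, given in (13) below. They and their inverses are bounded by polynomials in $d,R,1/\epsilon$. Set
$$\tau=\frac{1-2\alpha}{T},\qquad a=\sigma^2\tau,\qquad h=\tau+2a,\qquad u_k=1-\alpha-k\tau .$$
The multipliers belong to
$$\Theta=\{\theta\in\mathbb R^{r+1}:\ \|\theta\|_1\le\Lambda,\ \text{the coefficient of }\phi_0\text{ is nonnegative}\}.$$
Fix $\theta_0,\dots,\theta_{T-1}\in\Theta$ and let $\psi_k=\phi^{u_{k+1}}$. With independent standard Gaussian vectors $\xi,\xi_k,\xi'$, define
$$\begin{aligned}
X_0&=X+\sqrt\alpha\,\xi,\\
Y_k&=X_k+\sqrt h\,\xi_k &&\text{(predictor)},\\
X_{k+1}&=Y_k-a\,\theta_k^\top\nabla\psi_k(Y_k) &&\text{(corrector)},\\
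Y&=X_T+\sqrt\alpha\,\xi' .
\end{aligned} \tag{7}$$
Let $K(x,\cdot)$ be the density of $Y$ given $X=x$. With the multipliers treated as constants and $X\sim p$, put
$$G_k=\mathbb E[\nabla\psi_k(Y_k)\cdot\nabla\psi_k(Y_k)^\top],\quad b_k=\mathbb E[\Delta\psi_k(Y_k)],\quad J_k=2\theta_k^\top b_k-\theta_k^\top G_k\theta_k .$$
The matrix $G_k$ may be singular. We therefore replace the linear system by a variational inequality, and call the multipliers *admissible* if
$$(\theta-\theta_k)^\top(b_k-G_k\theta_k)\le\eta\qquad\text{for all }\theta\in\Theta\text{ and all }k. \tag{8}$$

The vector $\mu_k=\mathbb E[\phi^{u_k}(X_k)]$ satisfies $\mu_0=m$ and $\mu_T=\mathbb E[\phi(Y)]$. The following discrete form of (6) controls the entropy and the moments together.

**Proposition 3.1 (Entropy balance).** *Assume that the multipliers are admissible. Let $(H_k,F_k)$ denote either $(H(X_k),F(Y_k))$ or $(H(X_k|X),F(Y_k|X))$. Then $F_k\ge J_k$, and for every $\theta\in\Theta$,*
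$$H_{k+1}-H_k-\theta^\top(\mu_{k+1}-\mu_k)\ \ge\ \frac\tau2F_k+a(F_k-J_k)-\frac\zeta T . \tag{9}$$

The proof is in Appendix A.

> **Algorithm 1: Forward MGD**
>
> **Input:** $n=Tn_1+n_0$ independent samples of $p$, and evaluations of $\phi$.
>
> **Learning.** For $k=0,\dots,T-1$:
> 1. Propagate $n_1$ unused samples through (7), up to $Y_k$.
> 2. Compute estimates $\hat G_k,\hat b_k$ of $G_k,b_k$ from these particles.
> 3. Find $\theta_k\in\Theta$ satisfying (8) for $\hat G_k,\hat b_k$, with tolerance $\eta/2$.
> 4. Record $\hat J_k=2\theta_k^\top\hat b_k-\theta_k^\top\hat G_k\theta_k$.
>
> Keep the remaining samples $x^1,\dots,x^{n_0}$ as seeds.
>
> **Generation.** Choose a seed uniformly and run (7) from it.
>
> **Output:** the density $q=\frac1{n_0}\sum_jK(x^j,\cdot)$ and the number $\hat\Gamma=\zeta+\frac\tau2\sum_k\hat J_k$.

The gradients $\nabla\psi_k$ are Gaussian integrals and are computed by Monte Carlo. Appendix B specifies this, together with steps 2 and 3, and accounts for all the resulting errors.

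## 4 Maximum Entropy: Approximation and Bounds

### 4.1 Distance to the Maximum Entropy Distribution

**Theorem 4.1 (Generation up to the entropy power deficit).** *Algorithm 1 uses $\mathrm{poly}(d,R,1/\epsilon)\log(2r)$ samples and $\mathrm{poly}(d,R,1/\epsilon,r)$ operations. With probability at least $1-\epsilon$, its output $q$ belongs to $\mathcal C_\epsilon$ and*
$$D_{\rm KL}(q\|p_*)\le H(p_*)-H(q)\le\frac d2\log\frac{N(p_*)-N(p)}{s}+\epsilon .$$
*On the same event, the mutual information between $X\sim p$ and $Y\sim K(X,\cdot)$ obeys the same upper bound. Drawing from a law within total variation $\delta$ of $q$ takes one seed and $\mathrm{poly}(d,R,1/\epsilon,1/\delta)$ operations, independently of $r$.*

The proof is completed in Appendix B. The bound on mutual information limits how much a generated sample retains of its seed. The entropy bound can equivalently be written
$$H(q)\ge\frac d2\log\frac{2\pi e\,s}{1-N(p)/N(p_*)}-\epsilon . \tag{10}$$
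It remains true when $N(p_*)$ is replaced by any larger number.

**Remark 4.2 (Scattering moments).** Moment functions of at most quadratic growth, such as the scattering spectra used in [3, 4], reduce to bounded ones. Take $s=1$ and $|f(x)|\le1+|x|^2$. For a radius $\rho\ge1$, include among the $\phi_i$ the functions $f\,1_{|x|\le\rho}/(1+\rho^2)$ and $|x|^21_{|x|\le\rho}/\rho^2$. Let $M_4=\mathbb E|X+Z|^4$. Subtracting the constraint on the truncated square from the constraint on $\phi_0$ gives, for $q\in\mathcal C_\epsilon$,
$$\mathbb E_q[|x|^21_{|x|>\rho}]\le M_4/\rho^2+(2+\rho^2)\epsilon .$$
Hence $|\mathbb E_q[f]-\mathbb E[f(X+Z)]|\le4M_4/\rho^2+8\rho^2\epsilon$. Polynomial choices of $\rho$ and $1/\epsilon$ thus place $\mathcal C_\epsilon$ inside the constraint set of $\phi_0$ and the untruncated functions, for any desired tolerance. By (10) and (2), the theorem holds for the maximizer on that larger set.

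### 4.2 Negentropy and Exact Models

When $\mathbb E|X|^2\le d$, put $\kappa=H(g_1)-H(p)\ge0$. For whitened data, $\kappa/d$ is the negentropy rate studied in [4]. Define
$$\Psi(\kappa)=\frac d2\log\Big(1+\frac{1-e^{-2\kappa/d}}{s}\Big)\le\frac\kappa s .$$

**Corollary 4.3 (Dimension-free bound).** *On the event of Theorem 4.1,*
$$D_{\rm KL}(q\|p_*)\le D_{\rm KL}(p\|g_1)/s+2\epsilon .$$
*If $\mathbb E|X|^2\le d$, then $D_{\rm KL}(q\|p_*)$ and $H(g_{1+s})-H(q)$ are both at most $\Psi(\kappa)+2\epsilon$.*

For a negentropy rate of $0.05$ and $s=0.1$, the rate $\Psi(\kappa)/d$ is about $0.33$. A noised training set of polynomial size has an entropy gap of about $1.20$ per coordinate. When $\kappa=o(d)$ and $s$ is fixed, the ratio of the two gaps tends to zero.

**Remark 4.4 (Exponentially many tests).** The size of the generator depends on $r$ only through $\log r$. We may thus take for the $\phi_i$ all Boolean circuits of size $S$, applied to a fixed list of at most $S$ digits of $x$. Learning is then inefficient, but the generator still has size and running time $\mathrm{poly}(S,d,R,1/\epsilon)$. These circuits cannot distinguish $q$ from the noised data with advantage above $\epsilon$, and $H(g_{1+s})-H(q)\le\kappa/s+2\epsilon$. This is a Gaussian counterpart of the theorem of [9], in which noise and a factor $1/s$ in the deficiency replace the exponential running time.

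If the data already follow a smooth maximum entropy model, the noise level can be sent to zero. What remains is the deficit in Stam's inequality.

**Corollary 4.5 (Exact model).** *Let $p=e^{-V}$ with $V=\frac\lambda2|x|^2+\sum_{i\ge1}\vartheta_i\phi_i+\mathrm{const}$ and $\lambda>0$, where the $\phi_i$ have bounded continuous derivatives up to order four. For every $\delta\in(0,1)$, Algorithm 1 with suitable $s$ and $\epsilon$ gives, with probability at least $1-\delta$,*
$$D_{\rm KL}(q\|p)\le\frac d2\log\frac{N(p)F(p)}{d}+\delta .$$
*Its cost is polynomial in $d$, $r$, $1/\delta$ and in upper bounds on $\mathbb E|X|^4$, $\lambda$, $\|\vartheta\|_1$, $\|\Delta V\|_\infty$ and $\|\Delta^2V\|_\infty$.*

Both corollaries are proved in Appendix C.

### 4.3 Entropy Estimation

The estimator of [4] bounds the negentropy of the model from above. Since the negentropy of the model bounds that of the data from below, this gives no bound on the data at finite volatility. The number $\hat\Gamma$ gives a bound for each.

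**Theorem 4.6 (Entropy certificate).** *On the event of Theorem 4.1, $\hat\Gamma>0$ and*
$$H(p)\le H(p_*)-\hat\Gamma+\epsilon,\qquad H(p_*)\ge H(q)\ge\frac d2\log\frac{2\pi e\,s}{1-e^{-2\hat\Gamma/d}}-\epsilon . \tag{11}$$
*In particular, if $\mathbb E|X|^2\le d$ and $\hat\kappa=\hat\Gamma-\frac d2\log(1+s)$, then*
$$\kappa\ge\hat\kappa-2\epsilon,\qquad H(g_{1+s})-H(p_*)\le\Psi(\hat\kappa)+\epsilon .$$

No convergence diagnostic is needed for these bounds. The proof is in Appendix B.

## 5 Optimality

### 5.1 The Entropy Power Deficit Cannot Be Improved

A *learner* receives samples of $p$, evaluates $\phi$, and builds a sampler. Let $\tilde q$ be the output law of this sampler, given everything drawn during learning. The cost of the learner includes drawing one output.

We say that *short signatures exist* if messages of $O(d)$ bits can be signed and verified in polynomial time, with signatures of $o(d)$ bits that are existentially unforgeable under polynomial-time chosen-message attacks [19]. Hashing and then signing, with security parameter a small power of $d$, gives such a scheme under standard assumptions.

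**Theorem 5.1 (Matching lower bound).** *Fix $s>0$ and $N_0,\delta\in(0,1)$. For large $d$ there are random instances $(p,\phi_1)$ with $r=1$,*
$$\mathbb E|X|^2\le d,\qquad \mathbb E|X|^4=O(d^2),\qquad N(p)\ge N_0,$$
*which have the following property. Let $0<\epsilon\le\delta/4$, and let a learner use $e^{o(d)}$ samples and evaluations of $\phi_1$. With probability tending to one, every $q\in\mathcal C_\epsilon$ within total variation $\epsilon$ of $\tilde q$ satisfies*
$$D_{\rm KL}(q\|p_*)\ge(1-\delta)\,\frac d2\log\frac{1+s-N_0}{s}. \tag{12}$$
*If short signatures exist, the same conclusion holds for all polynomial-time learners, on instances where $\phi_1$ is a public circuit of polynomial size.*

On these instances, Corollary 4.3 gives the upper bound $\frac d2\log\frac{1+s-N_0}{s}+2\epsilon$. The two bounds agree to leading order for all $s$ and $N_0$. By (2), the lower bound applies to the entropy gap as well.

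The hard data are Gaussian clusters centered at codewords, packed almost as densely as the noise level allows. Each codeword carries a tag that the learner cannot guess. A generator can fill the clusters it has seen but cannot find the others. The proof is in Appendix D.

### 5.2 The Moment Path Is Not Enough

MGD started from noise uses the data only through the moments of the interpolant. No analogue of Theorem 4.1 is possible with that information.

**Proposition 5.2.** *For each $s>0$ there are random instances with $r=1$, $|X|^2=d$ and $m_1\to1$, for which the following holds. An algorithm that knows $\mathbb E[\phi(c_1X+c_2Z)]$ for all $c_1,c_2$, receives no samples, and evaluates $\phi_1$ at $Q$ points, has an output $Y$ with*
$$\mathbb E[\phi_1(Y)]\le(Q+1)\,e^{-d/(8+8s)}$$
*on average over the instance.*

## 6 Conclusion

Moment guidance has an unconditional polynomial-time guarantee when it is started from the data. It reaches the maximum entropy distribution up to the deficit in the entropy power inequality, and in the worst case no efficient method does better. The guarantee comes from local equilibration alone, and the run certifies the entropy it has produced.

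The result has limits. The polynomials in our proof have high degree and do not describe a practical choice of parameters. The lower bound is over all moment functions, so particular families such as scattering spectra may allow better guarantees. The conjectures of [4] concern the limit $\sigma\to\infty$ for a fixed instance, and are neither used nor settled here.

## Appendix A. Analysis with Admissible Multipliers

The statements of Theorem 4.1 and (11) are invariant under rescaling, so we take $s=1$ in Appendices A and B.

### A.1 Parameters and Preliminary Bounds

Define, in this order,
$$\begin{gathered}
\alpha=\frac{\epsilon}{16d},\qquad \zeta=\frac{\epsilon}{32R^2},\qquad B=\frac{8d}{\alpha^2},\qquad A=\frac{R^2}{2}+\frac d2\log\frac1\alpha+2,\\
\Lambda=1+\frac{2A}{\epsilon},\qquad \sigma^2=\frac{A+d}{\zeta},\qquad \eta=\frac{\zeta}{2\sigma^2},\\
L=B+R+3\sigma\sqrt d+\sigma^2\Lambda B,\qquad T=\Big\lceil\frac{4\sigma^4\Lambda^3B^2L^2}{\zeta}\Big\rceil .
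\end{gathered} \tag{13}$$
Since $a\le\sigma^2/T$, these choices give
$$a\Lambda B\le\frac\zeta4,\qquad h\le\alpha,\qquad a\eta+2a^2\Lambda^3B^2L^2\le\frac\zeta T . \tag{14}$$

**Derivatives.** For measurable $f$ with $|f|\le1$, the function $f^u$ is smooth, and
$$\begin{aligned}
\nabla f^u(x)&=u^{-1/2}\,\mathbb E[f(x+\sqrt uZ)Z],\\
\nabla^2f^u(x)&=u^{-1}\,\mathbb E[f(x+\sqrt uZ)(ZZ^\top-\mathrm{Id})].
\end{aligned} \tag{15}$$
By Cauchy–Schwarz, $|\nabla f^u|\le u^{-1/2}$, $\|\nabla^2f^u\|_{\rm F}\le\sqrt2/u$ and $|\Delta f^u|\le\sqrt{2d}/u$. Applying the last bound twice, with variance $u/2$ each time, gives $|\Delta^2f^u|\le8d/u^2$. Moreover $\phi_0^u=(|x|^2+du)/2$. Every $u_k$ is at least $\alpha$. Hence, for $\theta\in\Theta$, the function $V_\theta=\theta^\top\psi_k$ satisfies
$$\|\nabla^2V_\theta\|_{\rm F},\ |\Delta V_\theta|,\ |\Delta^2V_\theta|\le\Lambda B,\qquad |\nabla V_\theta(x)|\le\Lambda(B+|x|). \tag{16}$$

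**Fourth moments.** A corrector multiplies its argument by a constant in $[0,1]$ and adds a vector of norm at most $a\Lambda B$. This is where the sign condition in $\Theta$ is used. Each variable $U$ in (7) is therefore a sum of three terms:

- $cX$, with $c\in[0,1]$;
- a centered Gaussian vector of covariance at most $(1+2\sigma^2)\mathrm{Id}$;
- a vector of norm at most $\sigma^2\Lambda B$.

Minkowski's inequality and $\mathbb E|Z|^4\le3d^2$ give, for any multipliers in $\Theta$,
$$\mathbb E(B+|U|)^4\le L^4 . \tag{17}$$

### A.2 Proof of Proposition 3.1

**Step 1: Moments.** Let $f(v)=\mathbb E[V_\theta(X_k+\sqrt v\,Z)]$. Since $u_k=u_{k+1}+\tau$, we have $f(\tau)=\theta^\top\mu_k$. Also $f(h)=\mathbb E[V_\theta(Y_k)]$. The heat equation gives $f'(h)=\frac12\theta^\top b_k$ and $|f''|\le\Lambda B/4$. As $h-\tau=2a$,
$$\mathbb E[V_\theta(Y_k)]-\theta^\top\mu_k\le a\,\theta^\top b_k+\tfrac12a^2\Lambda B .$$
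Taylor's formula along the corrector, with (16) and (17), gives
$$\theta^\top\mu_{k+1}-\mathbb E[V_\theta(Y_k)]\le-a\,\theta^\top G_k\theta_k+\tfrac12a^2\Lambda^3BL^2 .$$
Adding the two,
$$\theta^\top(\mu_{k+1}-\mu_k)\le a\,\theta^\top(b_k-G_k\theta_k)+a^2\Lambda^3B^2L^2 . \tag{18}$$

**Step 2: Entropy.** Write $V=V_{\theta_k}$. By (14) and (16), the map $a\nabla V$ is $\frac12$-Lipschitz, so the corrector is a diffeomorphism. It changes both the entropy and the conditional entropy by $\mathbb E\log\det(\mathrm{Id}-a\nabla^2V(Y_k))$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le\frac12$,
$$\mathbb E\log\det(\mathrm{Id}-a\nabla^2V(Y_k))\ge-a\,\theta_k^\top b_k-a^2\Lambda^2B^2\ge-\zeta . \tag{19}$$
Applying (4) to the predictor yields, in both cases,
$$H_{k+1}-H_k\ge\Big(\frac\tau2+a\Big)F_k-a\,\theta_k^\top b_k-a^2\Lambda^2B^2 . \tag{20}$$
All these entropies are finite. They are bounded above by (3) and (17). They are bounded below by induction, starting from $H(X_0)\ge H(X_0|X)=\frac d2\log(2\pi e\alpha)$.

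**Step 3: Fisher information.** Let $f$ now be the density of $Y_k$, or its conditional density given $X$. It is a Gaussian convolution and $V$ has a bounded Hessian, so we may integrate by parts:
$$0\le\mathbb E|\nabla\log f(Y_k)+\nabla V(Y_k)|^2=F_k-2\theta_k^\top b_k+\theta_k^\top G_k\theta_k=F_k-J_k .$$
In the conditional case, averaging over $X$ restores the same $b_k$ and $G_k$.

**Step 4: Conclusion.** Condition (8) can be written
$$\theta^\top(b_k-G_k\theta_k)+\theta_k^\top b_k\le J_k+\eta .$$
Subtract (18) from (20), and use this inequality and (14). This gives (9). ∎

### A.3 Moments and Conditional Entropy of the Output

In the next three lemmas the multipliers are admissible.

**Lemma A.1 (Moments).** *The law of $Y$ belongs to $\mathcal C_{\epsilon/2}$, and $H(Y)-H(X_0|X)+\zeta\le A$.*

*Proof.* Let $\beta\ge0$ be the smallest tolerance at which $Y$ satisfies the constraints. Then $\max_{\theta\in\Theta}\theta^\top(\mu_T-m)=\Lambda\beta$. Sum the unconditional form of (9) over $k$ and drop the nonnegative terms:
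$$\Lambda\beta\le H(X_T)-H(X_0)+\zeta\le H(Y)-H(X_0|X)+\zeta .$$
Comparison with the standard Gaussian gives $H(Y)\le\mathbb E[\phi_0(Y)]+\frac d2\log2\pi$. Furthermore $\mathbb E[\phi_0(Y)]\le\frac12(R^2+d)+\beta$. Hence
$$H(Y)-H(X_0|X)\le A-2+\beta .$$
It follows that $(\Lambda-1)\beta\le A$, that is, $\beta\le\epsilon/2$. The second claim holds because $\beta+\zeta\le2$. ∎

**Lemma A.2 (Fisher information budget).** *Let $\Gamma=\frac\tau2\sum_kJ_k$. Then*
$$\frac\tau2\sum_kF(Y_k|X)\le\Gamma+\frac\zeta2,\qquad \Gamma\le H(p_*)-H(p)+\zeta .$$

*Proof.* Sum the conditional form of (9) with $\theta=0$. Since $H(X_T|X)\le H(Y)$, Lemma A.1 gives
$$a\sum_k\big(F(Y_k|X)-J_k\big)\le H(X_T|X)-H(X_0|X)+\zeta\le A .$$
Divide by $2\sigma^2$ and use $A/\sigma^2\le\zeta$ to obtain the first claim. The unconditional form with $\theta=0$ gives
$$\Gamma\le\frac\tau2\sum_kF(Y_k)\le H(X_T)-H(X_0)+\zeta .$$
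Finally $H(X_0)\ge H(p)$, and $H(X_T)\le H(Y)\le H(p_*)$ by Lemma A.1. ∎

**Lemma A.3 (From the budget to the entropy).** *If $\Gamma'\ge\frac\tau2\sum_kF(Y_k|X)$, then $\Gamma'>0$ and*
$$H(Y|X)\ge\frac d2\log\frac{2\pi e}{1-e^{-2\Gamma'/d}}-\frac\epsilon4 .$$

*Proof.* Put $x_k=\tau F(Y_k|X)/d$ and $w_k=\sum_{j=k}^{T-1}x_j$. Thus $w_T=0$ and $w_0\le2\Gamma'/d$. By (5), $0<x_k\le\tau/h\le1/(2\sigma^2)$.

By (19), $H(Y_k|X)\le H(X_{k+1}|X)+\zeta$. Sum the conditional form of (9), with $\theta=0$, from $k+1$ to $T-1$. Since $H(X_T|X)\le H(Y|X)$, we obtain
$$H(Y_k|X)\le H(Y|X)-\tfrac d2w_{k+1}+2\zeta .$$
Let $\tilde N=N(Y|X)e^{4\zeta/d}$. Stam's inequality (5) then gives $x_k\ge\tau e^{w_{k+1}}/\tilde N$. Using $1-e^{-x}\ge xe^{-x}$,
$$e^{-w_{k+1}}-e^{-w_k}=e^{-w_{k+1}}(1-e^{-x_k})\ge\frac{\tau\,e^{-1/(2\sigma^2)}}{\tilde N}.$$
The sum over $k$ telescopes:
$$1-e^{-2\Gamma'/d}\ge1-e^{-w_0}\ge\frac{(1-2\alpha)\,e^{-1/(2\sigma^2)}}{\tilde N}.$$
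Taking logarithms proves the claim, because
$$\frac d2\log\frac1{1-2\alpha}+\frac{d}{4\sigma^2}+2\zeta\le\frac\epsilon8+\frac{9\zeta}4\le\frac\epsilon4 .\qquad∎$$

## Appendix B. Implementation from Samples

### B.1 Simulation and Learning

**Step 1: Simulating the chain.** The contribution of $\phi_0$ to the corrector is explicit. For the other functions, replace the expectation in the first line of (15) by an average over $M$ fresh Gaussian vectors. The mean squared error in $\nabla V$ is at most $\Lambda^2d/(\alpha M)$ at every point.

Each corrector is followed by Gaussian noise of variance at least $h$. We use the formula for the relative entropy between Gaussians, its convexity, and the chain rule. For any starting point, the simulated path $(Y_0,\dots,Y_{T-1},Y)$ then has relative entropy at most
$$T\,\frac{a^2}{2h}\,\frac{\Lambda^2d}{\alpha M}\le\frac{\sigma^2\Lambda^2d}{4\alpha M}$$
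with respect to the exact path. By Pinsker's inequality, $M=\lceil\sigma^2\Lambda^2d/(\alpha\delta^2)\rceil$ gives total variation at most $\delta$.

**Step 2: Estimating $G_k$ and $b_k$.** Let $u=u_{k+1}$. Put $v_0(y,z)=y$ and $v_i(y,z)=u^{-1/2}\phi_i(y+\sqrt u\,z)z$ for $i\ge1$. With independent standard Gaussian vectors $Z,Z'$, formula (15) gives
$$(G_k)_{ij}=\mathbb E[v_i(Y_k,Z)\cdot v_j(Y_k,Z')],$$
$$(b_k)_0=d,\qquad (b_k)_i=u^{-1}\mathbb E[\phi_i(Y_k+\sqrt u\,Z)(|Z|^2-d)]\quad(i\ge1).$$
By (17) and the choice of $B$, the random variable averaged in each entry has second moment at most $L^4$.

Condition on the earlier multipliers. A batch of unused samples, propagated exactly, consists of independent copies of $Y_k$. We estimate each entry by a median of means, with
$$n_1=O\big(L^4\Lambda^4\eta^{-2}\log(2rT/\epsilon)\big).$$
All entries are then accurate to $\eta/(8\Lambda^2)$, except with probability $\epsilon/(4T)$. We take $\hat G_k$ symmetric and clip all estimates to $[-L^2,L^2]$, which does not increase their errors.

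We simulate each particle to total variation $\epsilon/(4Tn_1)$, which adds $\epsilon/(4T)$ to the failure probability. Thus all $T$ rounds are accurate with probability at least $1-\epsilon/2$.

**Step 3: Finding $\theta_k$.** We apply the Frank–Wolfe method [20] to $\mathcal Q(\theta)=\frac12\theta^\top\hat G_k\theta-\theta^\top\hat b_k$, starting from $\theta=0$. If a vertex $v$ of $\Theta$ satisfies $(v-\theta)^\top(\hat b_k-\hat G_k\theta)>\eta/2$, replace $\theta$ by
$$\theta+\frac{\eta}{8\Lambda^2L^2}(v-\theta).$$
Since $\|v-\theta\|_1\le2\Lambda$, this lowers $\mathcal Q$ by at least $\eta^2/(32\Lambda^2L^2)$. Positivity of $\hat G_k$ is not needed. As $|\mathcal Q|\le2\Lambda^2L^2$ on $\Theta$, the procedure stops within $64\Lambda^4L^4/\eta^2$ moves.

Each move adds at most one nonzero coordinate. The cost of a corrector is therefore bounded independently of $r$.

When the estimates are accurate, replacing them by the true values changes the left side of (8) by at most $2\Lambda(1+\Lambda)\eta/(8\Lambda^2)\le\eta/2$. So the multipliers are admissible. Similarly $|\hat J_k-J_k|\le\eta\le\zeta$, and hence $\Gamma+\zeta/2\le\hat\Gamma\le\Gamma+3\zeta/2$. Lemmas A.2 and A.3 give
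$$0<\hat\Gamma\le H(p_*)-H(p)+3\zeta,\qquad H(Y|X)\ge\frac d2\log\frac{2\pi e}{1-e^{-2\hat\Gamma/d}}-\frac\epsilon4 . \tag{21}$$

**Step 4: Finitely many seeds.** The seeds are independent of $K$. By concavity, $H(q)\ge\frac1{n_0}\sum_jH(K(x^j,\cdot))$, and each term has mean $H(Y|X)$. Put $z(x)=\mathbb E[|Y|^2\mid X=x]/(d\alpha)\ge1$. By (3),
$$0\le H(K(x,\cdot))-\tfrac d2\log(2\pi e\alpha)\le\tfrac d2\log z(x).$$
Since $(\log z)^2\le z$ for $z\ge1$, the variance of $H(K(X,\cdot))$ is at most $dL^2/(4\alpha)\le L^4$. By (17), the variance of $\mathbb E[\phi_0(Y)|X]$ is also at most $L^4$.

Apply Chebyshev's inequality to these two averages, and Hoeffding's inequality to the $r$ bounded moments. With $n_0=O(L^4\epsilon^{-3}\log(2r))$, all are within $\epsilon/2$ of their means, except with probability $\epsilon/2$. Together with Lemma A.1, this gives
$$q\in\mathcal C_\epsilon,\qquad H(q)\ge H(Y|X)-\epsilon/2 . \tag{22}$$

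### B.2 Proofs of Theorems 4.1 and 4.6

The sample and operation counts follow from Steps 1–4. With probability at least $1-\epsilon$, the multipliers are admissible and both (21) and (22) hold. These give (11).

By the first part of (21),
$$e^{-2\hat\Gamma/d}\ge\Big(1-\frac{6\zeta}d\Big)\frac{N(p)}{N(p_*)},$$
which is also true when $N(p)=0$. The law of $X+Z$ lies in $\mathcal C_\epsilon$, so (3) gives $N(p_*)-N(p)\ge1$. It also gives $N(p)\le R^2$. Therefore
$$N(p_*)\big(1-e^{-2\hat\Gamma/d}\big)\le\big(N(p_*)-N(p)\big)\Big(1+\frac{6\zeta R^2}{d}\Big).$$
Insert this in the second part of (21). Since $3\zeta R^2\le\epsilon/4$,
$$H(p_*)-H(Y|X)\le\frac d2\log\big(N(p_*)-N(p)\big)+\frac\epsilon2 .$$
With (22) and (2), this proves the main inequality of Theorem 4.1. The mutual information equals $H(Y)-H(Y|X)$, and $H(Y)\le H(p_*)$, so it obeys the same bound.

For the last part of Theorem 4.6, return to general $s$. If $\mathbb E|X|^2\le d$, then $N(p_*)\le1+s+2s\epsilon/d$, so $H(p_*)\le H(g_{1+s})+\epsilon$. The first part of (11) now gives $\kappa\ge\hat\kappa-2\epsilon$. The second part gives the remaining claim, because
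$$\frac d2\log\frac{2\pi e\,s}{1-e^{-2\hat\Gamma/d}}=H(g_{1+s})-\Psi(\hat\kappa).\qquad∎$$

## Appendix C. The Maximizer and the Corollaries

**Existence of $p_*$ and inequality (2).** The supremum of $H$ on $\mathcal C_\epsilon$ is finite by (3), and because $\mathcal C_\epsilon$ contains the law of $X+\sqrt s\,Z$. For densities $q,q'$ of finite entropy and $q_t=(1-t)q'+tq$,
$$H(q_t)=(1-t)H(q')+tH(q)+(1-t)D_{\rm KL}(q'\|q_t)+tD_{\rm KL}(q\|q_t). \tag{23}$$
With $t=\frac12$ and Pinsker's inequality, this shows that a maximizing sequence is Cauchy in $L^1$. Its limit lies in $\mathcal C_\epsilon$ by Fatou's lemma.

Up to a constant, $H(q)=\mathbb E_q|x|-D_{\rm KL}(q\|f)$, where $f\propto e^{-|x|}$. The first term converges along the sequence because second moments are bounded, and relative entropy is lower semicontinuous. So the limit is a maximizer $p_*$.

Taking $q'=p_*$ in (23) gives $D_{\rm KL}(q\|q_t)\le H(p_*)-H(q)$. Letting $t\to0$ proves (2), and hence uniqueness. ∎

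**Proof of Corollary 4.3.** Let $v=\mathbb E|X|^2/d\ge N(p)$. By (3), $N(p_*)\le v+s+2s\epsilon/d$. The right side of (1) is thus at most
$$\frac d2\log\Big(1+\frac{v-N(p)}{s}\Big)+2\epsilon .$$
The first claim follows from
$$D_{\rm KL}(p\|g_1)=\tfrac d2\big(v-1-\log N(p)\big)\ge\tfrac d2\big(v-N(p)\big).$$
If $v\le1$, then $N(p)=e^{-2\kappa/d}$, and the same bound is at most $\Psi(\kappa)+2\epsilon$. Replacing $N(p_*)$ by $1+s+2s\epsilon/d$ in (10) gives $H(q)\ge H(g_{1+s})-\Psi(\kappa)-2\epsilon$. ∎

**Proof of Corollary 4.5.** Take $s<1$ and $\epsilon=s^2$, and let $C=\frac18\|\Delta^2V\|_\infty+\lambda+\|\vartheta\|_1$. We have $\mathbb E_p[V]=H(p)$ and $\mathbb E_p[\Delta V]=F(p)$. The constraints and a Taylor expansion in $s$ give, for every $q'\in\mathcal C_\epsilon$,
$$H(q')\le\mathbb E_{q'}[V]\le H(p)+\tfrac s2F(p)+Cs^2 .$$
For $q'=p_*$, this yields $1-N(p)/N(p_*)\le\frac sd(F(p)+2Cs)$. Insert this in (10), and apply the display again with $q'=q$:
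$$D_{\rm KL}(q\|p)=\mathbb E_q[V]-H(q)\le\frac d2\log\frac{N(p)F(p)}{d}+\frac{Cds}{F(p)}+\frac s2F(p)+(C+1)s^2 .$$
Now $d/F(p)\le N(p)\le\mathbb E|X|^2/d$ and $F(p)\le\|\Delta V\|_\infty$. An inverse polynomial $s\le\delta$ therefore makes the last three terms sum to at most $\delta$, and keeps $R$ polynomial. ∎

## Appendix D. Lower Bounds

### D.1 Proof of Theorem 5.1

We use the coding theorem for the Gaussian channel [21]. Fix a power $P>0$, a noise variance $v>0$ and a rate $\varrho'<\frac12\log(1+P/v)$. For large $d$ there are at least $e^{\varrho'd}$ codewords in $\mathbb R^d$, of squared norm at most $Pd$, and a decoder whose maximal error probability under noise $g_v$ tends to zero. Concatenated codes achieve this with polynomial-time encoding and decoding [22].

**Step 1: Choice of rates.** For $\nu\in(0,1)$, let
$$c(\nu)=\frac12\log\frac{1+s}{\nu+s},$$
which is the capacity for power $1-\nu$ and noise variance $\nu+s$. The function $\nu e^{2c(\nu)}$ is increasing. It equals $N_0$ at $\nu_0=N_0s/(1+s-N_0)$, where
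$$c_0:=c(\nu_0)=\frac12\log\frac{1+s-N_0}{s}.$$
By continuity we can fix $\nu\in(\nu_0,1)$ and $\varrho<\varrho'<c(\nu)$ such that
$$\varrho>(1-\delta/2)\,c_0,\qquad \nu e^{2\varrho}>N_0 .$$

**Step 2: The instance.** Take a code of rate $\varrho'$ for this channel. Label codewords $\mathsf c(\omega,t)$ by a message $\omega$ of $\ell=\lfloor\varrho d/\log2\rfloor$ bits and a tag $t$ of $\ell'=\lfloor(\varrho'-\varrho)d/\log2\rfloor$ bits. Draw an independent uniform tag $t_\omega$ for each message, and call the pairs $(\omega,t_\omega)$ valid. The tags define the instance. Set
$$X=\mathsf c(\omega,t_\omega)+\sqrt\nu\,Z',$$
with $\omega$ uniform and $Z'$ standard Gaussian. Let $\phi_1(y)=1$ if $y$ decodes to a valid pair, and $\phi_1(y)=0$ otherwise.

The bounds on $\mathbb E|X|^2$ and $\mathbb E|X|^4$ are immediate. The decoder recovers the pair from $X+\sqrt s\,Z$ with probability $1-o(1)$, uniformly over instances. So $m_1=1-o(1)$. By Fano's inequality and data processing, the mutual information between the pair and $X$ is at least $\varrho d-o(d)$. Thus
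$$H(p)\ge\tfrac d2\log(2\pi e\nu)+\varrho d-o(d),$$
and $N(p)\ge N_0$ for large $d$.

**Step 3: The learner finds no new message.** Let $S$ be the set of points that decode to a pair whose message occurs among the $n$ training samples. Let $Y$ be the learner's output and $Q$ its number of evaluations.

Compare its run with a run in which $\phi_1$ is set to zero outside $S$. The modified run is independent of the tags of unseen messages. The two runs agree until a valid pair with an unseen message is tested. Counting $Y$ as one more test, a union bound gives
$$\mathbb P\big(\phi_1(Y)=1,\ Y\notin S\big)\le(Q+1)2^{-\ell'}=o(1). \tag{24}$$
By Markov's inequality, $\tilde q(\{\phi_1=1\}\setminus S)=o(1)$ with probability $1-o(1)$. On this event, every $q\in\mathcal C_\epsilon$ within total variation $\epsilon$ of $\tilde q$ satisfies
$$q(S)\ge m_1-2\epsilon-o(1)\ge1-\delta/2-o(1).$$

**Step 4: The maximizer gives little mass to $S$.** The decoding regions of the $2^\ell$ messages are disjoint. The training messages are uniform and independent of the instance, which determines $p_*$. Hence $\mathbb E[p_*(S)]\le n2^{-\ell}$. With probability at least $1-1/d$,
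$$p_*(S)\le dn2^{-\ell}=e^{-\varrho d+o(d)} .$$
Data processing on the partition $\{S,S^c\}$ gives
$$D_{\rm KL}(q\|p_*)\ge q(S)\log\frac1{p_*(S)}-\log2\ge(1-\delta/2)^2c_0\,d-o(d).$$
This implies (12) for large $d$.

**Step 5: A public moment function.** Let the instance now be a key pair of the signature scheme. The tag is a signature of $\omega$, padded to $\ell'$ bits, and a pair is valid if verification accepts it. With a concatenated code, $\phi_1$ is a polynomial-size circuit that depends only on the public key.

Only (24) needs a new argument. A forger requests signatures of $n$ uniform messages, forms the training samples to the polynomial precision that the learner reads, runs the learner, and decodes $Y$. On the event in (24) it obtains a valid signature of a new message. That event therefore has probability $o(1)$, and the rest of the proof is unchanged. ∎

### D.2 Proof of Proposition 5.2

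Let $v$ be uniform on the unit sphere, and let $p$ be the point mass at $\sqrt d\,v$. Put $\beta=1/(2\sqrt{1+s})$ and
$$\phi_1(y)=1\{y\cdot v>\beta|y|\}.$$
The cosine of the angle between $X+\sqrt s\,Z$ and $v$ converges in probability to $2\beta$, so $m_1\to1$. By rotation invariance, the moments $\mathbb E[\phi(c_1X+c_2Z)]$ do not depend on $v$.

For fixed $y$, the spherical cap bound [23] gives $\mathbb P(\phi_1(y)=1)\le e^{-\beta^2d/2}$. Run the algorithm with every evaluation answered by zero. Its $Q$ query points and its output are then independent of $v$. Except with probability $(Q+1)e^{-\beta^2d/2}$, the function $\phi_1$ vanishes at all of them. In that case this run is the true run, and $\phi_1(Y)=0$. ∎
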